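# Clusters of solutions without long-range correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari, Ricci-Tersenghi and Semerjian proposed two definitions of a pure state, through correlation decay and through conductance, and expected them to agree for a large family of models. We study how far the first property controls the second. $(i)$ We construct locally tree-like XORSAT formulae of bounded degree whose point-to-set correlations, averaged over the variables, decay exponentially at all temperatures, even for worst-case boundary conditions. At low temperature the measure nevertheless splits into clusters at Hamming distance nearly $N/2$, and its conductance is at most $e^{-N/\omega(N)}$, for any prescribed diverging $\omega$. $(ii)$ This rate is optimal: for bounded degrees and bounded interactions, such decay on locally tree-like graphs forces a conductance of at least $e^{-o(N)}$. $(iii)$ If short cycles and hard constraints are allowed, quantum codes give formulae with exponentially many clusters in which any two sets of variables beyond a fixed distance are independent.

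## I. Introduction

The solutions of a constraint satisfaction problem on $N$ variables may fall into groups that lie far apart in Hamming distance. The cavity method detects these clusters indirectly. It asks whether a distant boundary can influence a given variable, and reads the answer as a statement about the geometry of the solutions.

Montanari, Ricci-Tersenghi and Semerjian [1] made both sides of this correspondence precise. They defined pure states once through the decay of correlations and once through the absence of bottlenecks, and left the equivalence of the definitions as an open problem. For random $k$-SAT they located the clustering transition at the onset of long-range point-to-set correlations, and identified it with the appearance of bottlenecks.

Parts of this picture are established. Point-to-set correlations are tied to the one-step replica symmetry breaking (1RSB) equations at Parisi parameter $m=1$ [2], and to relaxation times [3,4]; see [5] for a review. In the usual random XORSAT ensemble, clusters appear together with the 2-core [6,7]. For random $k$-SAT at large $k$, connectivity has recently been related to the reconstruction threshold [8]. On lattices, fast and uniform decay along a path of models that starts at a product measure implies a spectral gap [9]. We know of no result that decides the question for general locally tree-like models, which are the domain of the cavity method.

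Our results are as follows.

- $(i)$ On locally tree-like graphs of bounded degree, decay of the average point-to-set correlation does not exclude clustering. In our example a typical variable is exactly independent of everything beyond a finite distance, and the 1RSB equations are trivial on all but $o(N)$ edges for every $m$. Yet the clusters are almost as far apart as two independent random assignments.
- $(ii)$ For bounded interactions on such graphs, decay of the average worst-case boundary influence excludes extensive free-energy barriers. The example exceeds any prescribed subextensive barrier, so the bound is sharp.
- $(iii)$ On general graphs of bounded degree, the two definitions of [1], taken literally, can assign one formula to two different phases.

It is easy to slow down a Markov chain by attaching a glassy system of $o(N)$ spins to a model. The conductance of [1] ignores such a subsystem, because it only detects gaps of linear width. In $(i)$ the subsystem has to displace almost half of all the spins while remaining locally invisible.

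Section II contains the definitions and Section III the precise statements. They are proved in Sections IV, V and VI, and Section VII discusses their limits. Routine estimates on random graphs are deferred to an appendix.

Our first construction combines Spielman's cascade of error-reducing codes [10] with an observation of Ornstein and Weiss [11]: the differences of independent fair bits along the edges of a tree are again independent. The lower bound interpolates from a product measure, as [9] does on lattices. Result $(iii)$ is a short consequence of the existence of good quantum LDPC codes [12,13], through an argument close to the cleaning lemma [14]. Its nearest precursors are Austin's disconnected model spaces for certain factors of Bernoulli shifts [15] and the clustering of quantum codes used in [16,17].

## II. Pure states in graphical models

### A. Two definitions

Consider a factor graph with variables $V$, $|V|=N$, and factors $F$. Given a finite alphabet $\mathcal X$ and weights $w_a\ge0$, let
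$$
\mu(\underline\sigma)=\frac1Z\prod_{a\in F}w_a(\underline\sigma_{\partial a}),\qquad \underline\sigma\in\mathcal X^V .
$$
Degree bounds refer to both kinds of nodes. The distance $d(i,j)$ is the least number of factors on a path from $i$ to $j$, and $B(i,r)$ is the set of variables within distance $r$ of $i$. We call $i$ *$r$-tree-like* if the factors adjacent to $B(i,r)$, together with their variables, form a tree. A sequence of graphs is *locally tree-like* if, for each $r$, all but $o(N)$ variables are $r$-tree-like.

Following [1], a sequence of measures $\rho$ is *pure by correlation decay* if
$$
C_N(r)=\sup_{d(A,B)\ge r}\ \sum_{\underline\sigma_A,\underline\sigma_B}\big|\rho(\underline\sigma_A,\underline\sigma_B)-\rho(\underline\sigma_A)\rho(\underline\sigma_B)\big|
$$
satisfies $\lim_r\limsup_N C_N(r)=0$. It is *pure by conductance* if, for all $\epsilon,\delta>0$,
$$
\mathfrak F_N(\epsilon,\delta)=\inf\left\{\frac{\rho(\partial_\epsilon\mathcal A)}{\rho(\mathcal A)(1-\rho(\mathcal A))}:\ \delta\le\rho(\mathcal A)\le1-\delta\right\}
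$$
is at least an inverse polynomial in $N$. Here $\partial_\epsilon\mathcal A=\{\underline\sigma\notin\mathcal A: D(\underline\sigma,\mathcal A)\le\epsilon N\}$, and $D$ is the Hamming distance. A *pure state decomposition* is a partition of the support such that $\mu$ is pure when conditioned on one part, and not pure when conditioned on a union of several parts.

### B. Point-to-set correlations

The quantity actually computed in [1] is the average over $i$ of
$$
C(i,B)=\operatorname{Var}\big(\mathbb E[\sigma_i\mid\underline\sigma_B]\big),
$$
for Ising spins and a distant set $B$. We use a more demanding one. For $s\le r$, define the *influence*
$$
I_i(s,r)=\max_{\underline\tau,\underline\tau'}\big\|\mu(\underline\sigma_{B(i,s)}\in\cdot\mid\underline\tau)-\mu(\underline\sigma_{B(i,s)}\in\cdot\mid\underline\tau')\big\|_{\rm TV},
$$
where $\underline\tau,\underline\tau'$ range over the configurations of $V\setminus B(i,r)$ with positive probability. Put $I_i(r)=I_i(0,r)$. If $B$ lies outside $B(i,r)$, then $C(i,B)\le I_i(r)^2$.

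We also recall the form of the 1RSB equations. Each directed edge carries a distribution of messages. It is obtained by drawing the incoming messages independently, applying the belief propagation (BP) update, and reweighting by the $m$-th power of the normalization. Contradictory inputs are discarded.

### C. A criterion for purity

**Lemma 1.** *Let $\underline\sigma$ be a function of $M$ independent random variables, and suppose that changing one of them alters at most $\ell$ spins. If $M\ell^2=o(N^2)$, the law $\rho$ of $\underline\sigma$ satisfies $\mathfrak F_N(\epsilon,\delta)\ge1-o(1)$ for all $\epsilon,\delta>0$.*

*Proof.* Let $\delta\le\rho(\mathcal A)\le1-\delta$ and $Y=D(\underline\sigma,\mathcal A)$. The Efron–Stein inequality gives $\operatorname{Var}Y\le M\ell^2$. Since $Y=0$ with probability at least $\delta$, we have $\delta(\mathbb EY)^2\le\operatorname{Var}Y$. Hence $\mathbb EY^2=o(N^2)$, and $\rho(\partial_\epsilon\mathcal A)=1-\rho(\mathcal A)-o(1)$ uniformly in $\mathcal A$. ∎

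One direction of the equivalence therefore fails for an elementary reason. Take $\sqrt N$ disjoint paths of $\sqrt N$ spins, and force equality along each path. The uniform measure on solutions is pure by conductance and has long-range correlations. The rest of the paper concerns the other direction.

## III. Main results

For a XORSAT formula, let $\mu_\beta$ be the measure that gives weight $1$ to each satisfied constraint and $e^{-\beta}$ to each violated one. Thus $\mu_\infty$ is uniform on the solutions.

**Theorem 1.** *For each $\eta\in(0,1/2)$ there are finite constants $\Delta$ and $\beta_0$ with the following property. For every function $\omega(N)\to\infty$, there is a locally tree-like sequence of satisfiable XORSAT formulae, with diverging sizes $N$ and degrees at most $\Delta$, such that:*

*(a) For fixed $s\le r$, all but a fraction $2^{3s+3-r}+o(1)$ of the variables have $I_i(s,r)=0$ for every $\beta\in[0,\infty]$.*

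*(b) For every $\beta\in[0,\infty]$ and every real $m$, each solution of the 1RSB equations is concentrated on the uniform message on all but $o(N)$ edges.*

*(c) There are sets $\mathcal C_\gamma$, at mutual Hamming distance greater than $(1/2-\eta)N$, such that for all $\beta\in[\beta_0,\infty]$*
$$
\max_\gamma\mu_\beta(\mathcal C_\gamma)\le e^{-N/\omega(N)},\qquad \mu_\beta\Big(\bigcup_\gamma\mathcal C_\gamma\Big)\ge1-e^{-N/\omega(N)} .
$$
*For these $\beta$, and for fixed $\epsilon\le1/2-\eta$ and $\delta<1/2$, we have $\mathfrak F_N(\epsilon,\delta)\le e^{-N/\omega(N)}$ when $N$ is large.*

*(d) At $\beta=\infty$ these sets induce a pure state decomposition in the sense of conductance. It has at least $e^{N/\omega(N)}$ states, all of equal weight.*

At positive temperature one cannot take $\omega$ bounded.

**Theorem 2.** *Suppose that $N\ge2$, the degrees are at most $\Delta$, and the weights lie in $[\kappa,1]$ with $\kappa>0$. Fix $R$. Let $e_i=I_i(R)$ if $i$ is $(R+1)$-tree-like, and $e_i=1$ otherwise. Then for all $\epsilon\ge1/N$ and $\delta>0$,*
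$$
\mathfrak F_N(\epsilon,\delta)\ \ge\ N^{-C}\exp\Big(-2\Delta\kappa^{-\Delta-1}\sum_{i\in V}e_i\Big),\tag{1}
$$
*where $C$ depends only on $|\mathcal X|,\Delta,\kappa,R$. In particular, consider a locally tree-like sequence with fixed $\mathcal X,\Delta,\kappa$. If*
$$
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_iI_i(R)=0,
$$
*then $\mathfrak F_N(\epsilon,\delta)\ge e^{-o(N)}$.*

Theorem 1 concerns typical variables. If the graph need not be locally tree-like, the decay can hold for all sets of variables at once.

**Theorem 3.** *There are constants $c_0>0$ and $r_0$, and a sequence of satisfiable formulae in conjunctive normal form with bounded degrees and diverging sizes, whose uniform measures on solutions have the following properties.*

*(a) $C_N(r)=0$ for all $r\ge r_0$.*

*(b) The solutions form at least $2^{c_0N}$ clusters of equal size, at mutual distance at least $c_0N$. Each cluster is pure in both senses.*

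The first definition of [1] thus finds a single pure state in these formulae, and calls them replica symmetric. The second finds exponentially many states of equal weight, as in a dynamical 1RSB phase.

## IV. A hierarchical XORSAT model

This section proves Theorem 1. A small error-correcting code sits on top of a cascade of parity gates. Each layer amplifies differences in the layer above it. Free spins, which we call masks, hide the result from local observation, but they are too few to undo the amplification.

### A. The ensemble

Let $c\in(0,1/20]$ be the absolute constant fixed in the Appendix, and put
$$
\lambda=\frac16\min_{\eta\le q\le1-2c}(q-q^3),\qquad K=\lceil320/\lambda^2\rceil .
$$
Given $T$ and an even integer $n$, introduce *signal layers* $L_0,\dots,L_T$ and *mask layers* $M_1,\dots,M_T$ of Ising spins. The layers with index $t$ have $K^{T-t}n$ spins each, and their variables are said to have *level* $t$. Since $K\ge1+2/\eta$,
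$$
N\le\Big(1+\frac2{K-1}\Big)|L_0|\le\frac{|L_0|}{1-\eta}\le2K^Tn.\tag{2}
$$

There are two kinds of constraints. Each requires the product of its spins to be $+1$.

- *Checks.* There are $n/2$ checks on $L_T$, drawn from the configuration model with variable degree $5$ and check degree $10$.
- *Gates.* Each $v\in L_t$ with $t<T$ has a gate, which involves $v$ and five *parents*, three in $L_{t+1}$ and two in $M_{t+1}$. To choose them, identify $L_{t+1}$ and $M_{t+1}$ with $[\ell]$, and $L_t$ with $[\ell]\times[K]$. Draw independent uniform permutations $\pi_{k,p}$ of $[\ell]$, for $k\le K$ and $p\le5$. The $p$-th parent of $(j,k)$ is $\pi_{k,p}(j)$, taken in $L_{t+1}$ if $p\le3$ and in $M_{t+1}$ otherwise.

All degrees are at most $\Delta=3K+5$, and the all-plus configuration is a solution. Write $\langle z\rangle_S$ for the average of $z$ over a set $S$. The next lemma is proved in the Appendix.

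**Lemma 2.** *For fixed $T$ and all large even $n$, some instance has no multiple edges and satisfies the following.*

*(P1) For every $S\subseteq L_T$ with $|S|\le cn$, at least $|S|$ checks contain exactly one element of $S$.*

*(P2) For every $t<T$ and $z\in\{\pm1\}^{L_{t+1}\cup M_{t+1}}$,*
$$
\Big|\frac1{|L_t|}\sum_{v\in L_t}\ \prod_{u\text{ parent of }v}z_u\ -\ \langle z\rangle_{L_{t+1}}^3\langle z\rangle_{M_{t+1}}^2\Big|\le\lambda .
$$

*(P3) All but $\sqrt n$ variables are $(T+2)$-tree-like.*

For each integer $T\ge1/\lambda$ we take such an instance, with $n$ so large that
$$
n\ge T(3K)^{2T+2},\qquad\omega(N)\ge8K^T.\tag{3}
$$
By (P3) this sequence is locally tree-like. By (2) and (3), $N/\omega(N)\le n/4$.

A change of variables makes the measure explicit. For $v\in L_t$ with $t<T$, let $\xi_v$ be the product of the six spins in its gate. For every other variable let $\xi_v=\sigma_v$. The map $\underline\sigma\mapsto\underline\xi$ is a bijection, and $\sigma_v$ depends only on the coordinates $\xi$ of $v$ and of its ancestors. Under $\mu_\beta$ the following are mutually independent:

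- the gate coordinates, each equal to $-1$ with probability $e^{-\beta}/(1+e^{-\beta})$;
- the masks, each uniform;
- the vector $\underline\sigma_{L_T}$, whose law $\nu_\beta$ is the Gibbs measure of the checks alone.

### B. Decay of correlations

Fix $s\le r\le T$. Let $i$ be an $r$-tree-like variable whose level $t$ satisfies
$$
2t+3s+2\le r.\tag{4}
$$
We claim that $I_i(s,r)=0$.

Put $h=t+s<T$. Adjacent variables differ in level by at most one, so $B(i,s)$ lies in levels at most $h$. Let $A$ consist of $B(i,s)$ and all its ancestors of level at most $h$. Let $S=A\cap L_h$, let $W\subseteq M_{h+1}$ be the set of mask parents of $S$, and put $J=A\cup W$.

Condition on $\underline\xi_{V\setminus J}$. This fixes the spins of $L_{h+1}$, and leaves the law of $\underline\xi_J$ unchanged. For $v\in S$ with mask parents $u,u'$, we then have
$$
\sigma_v=\pm\,\xi_v\,\sigma_u\sigma_{u'}
$$
with a fixed sign. View each $v\in S$ as an edge joining its two mask parents. The resulting multigraph on $W$ is a forest, because $i$ is $r$-tree-like. The products $\sigma_u\sigma_{u'}$ are therefore independent uniform signs.

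It follows that $\underline\sigma_S$ is uniform and independent of $\underline\xi_{A\setminus S}$, whatever the conditioning. Every element of $A\setminus S$ is a mask or has all its parents in $A$. Hence $\underline\sigma_A$ is a fixed function of $(\underline\sigma_S,\underline\xi_{A\setminus S})$, and so is independent of $\underline\xi_{V\setminus J}$.

The elements of $J$ are within distance $s+h+1$ of $i$. Their descendants are within distance $s+2h+2\le r$. The spins outside $B(i,r)$ are thus functions of $\underline\xi_{V\setminus J}$, which proves the claim.

Condition (4) fails only if $t\ge(r-3s-1)/2$. Since $K\ge4$, the variables of level at least $x$ form a fraction at most $4^{1-x}$ of $V$. Together with (P3), this proves Theorem 1(a).

### C. The cavity equations

The weight of a gate depends only on the product of its spins. If a gate receives the uniform message along one edge, it therefore sends the uniform message along the other five, whatever its other inputs. Reweighting does not change a distribution concentrated on one message, so the same rule holds in the 1RSB equations for every $m$.

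A variable of $L_0$ has degree one, and sends the uniform message to its gate. By induction on the level, every gate sends uniform messages to its parents. Each mask then sends uniform messages to all its gates, and so the gate of $v$ also sends the uniform message to $v$.

Every variable outside $L_T$ thus receives and sends only uniform messages. There are $(3K+5)n=o(N)$ edges at $L_T$, which proves Theorem 1(b).

### D. The clusters

Let $\mathcal T$ be the set of configurations of $L_T$ that violate at most $cn/8$ checks. Two of them differ in the status of at most $cn/4$ checks. By (P1), their distance is either at most $cn/4$ or greater than $cn$. Being within distance $cn/4$ is therefore an equivalence relation on $\mathcal T$. Denote its classes by $\mathcal T_\gamma$.

The checks have at least $2^{n/2}$ solutions, which we call codewords. By (P1), distinct codewords are at distance greater than $cn$. Multiplication by the codewords sends a class to distinct classes of equal $\nu_\beta$-measure, so
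$$
\nu_\beta(\mathcal T_\gamma)\le2^{-n/2}.\tag{5}
$$

Let $\mathcal C_\gamma$ be the set of $\underline\sigma$ such that $\underline\sigma_{L_T}\in\mathcal T_\gamma$ and, in each layer, at most a fraction $\lambda$ of the gates is violated. Take $\beta\ge\beta_0=2\max(8/c,1/\lambda)$. The partition function of the checks is at least one, so
$$
\nu_\beta(\mathcal T^{\rm c})\le2^ne^{-\beta cn/8}\le e^{-n}.
$$
Layer $t$ violates too many gates with probability at most $2^{|L_t|}e^{-\beta\lambda|L_t|}\le e^{-|L_t|}$. Summing over the layers gives
$$
\mu_\beta\Big(\bigcup_\gamma\mathcal C_\gamma\Big)\ge1-2e^{-n}.\tag{6}
$$

We now bound the distance between clusters. Take $\underline\sigma\in\mathcal C_\gamma$ and $\underline\tau\in\mathcal C_{\gamma'}$ with $\gamma\ne\gamma'$. Put $z_v=\sigma_v\tau_v$, and let $q_t=\langle z\rangle_{L_t}$ be their overlap in layer $t$. At the top, $q_T<1-2c$.

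For all but a fraction $2\lambda$ of the $v\in L_t$, both configurations satisfy the gate of $v$, and then $z_v$ is the product of $z$ over the parents of $v$. By (P2),
$$
q_t\le q_{t+1}^3\langle z\rangle_{M_{t+1}}^2+5\lambda\le\max(q_{t+1},0)^3+5\lambda .
$$
The masks have disappeared from this bound. If $q_{t+1}\in[\eta,1-2c]$, the choice of $\lambda$ gives $q_t\le q_{t+1}-\lambda$. If $q_{t+1}\le\eta$, it gives $q_t\le\eta$. Since $T\ge1/\lambda$, we obtain $q_0\le\eta$. By (2),
$$
D(\underline\sigma,\underline\tau)\ge\frac{1-\eta}2|L_0|\ge\frac{(1-\eta)^2}2N>\Big(\frac12-\eta\Big)N .
$$

By (5) and (6), some union $\mathcal A$ of clusters has measure in $[1/2-2^{-n/2},1/2]$. For $\epsilon\le1/2-\eta$, its boundary $\partial_\epsilon\mathcal A$ meets no cluster. Hence, for $\delta<1/2$ and large $n$,
$$
\mathfrak F_N(\epsilon,\delta)\le10e^{-n}.\tag{7}
$$
As $N/\omega(N)\le n/4$, Eqs. (5)–(7) prove Theorem 1(c).

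At $\beta=\infty$, each cluster of positive measure carries exactly the solutions with one given codeword on $L_T$. These clusters have equal weights, and there are at least $2^{n/2}$ of them. Within one of them, $\underline\sigma$ is a function of at most $N$ independent masks, each affecting at most $(3K)^{T+1}$ spins. By (3) and Lemma 1, the cluster is pure by conductance.

A union of several clusters contains a sub-union of relative weight in $[1/3,2/3]$, whose boundary has measure zero. It is therefore not pure. This proves Theorem 1(d). ∎

## V. A lower bound on the conductance

To prove Theorem 2, we replace every factor by a product of external fields. We then restore the factors in a bounded number of rounds, and follow the Poincaré constant. In this section $C$ denotes constants that depend only on $|\mathcal X|,\Delta,\kappa,R$.

### A. Removing factors

Run BP from uniform messages $\eta^{(0)}_{j\to b}$. At step $k$, compute $\eta^{(k)}_{b\to v}$ from the messages $\eta^{(k-1)}_{j\to b}$, and then $\eta^{(k)}_{v\to b}$ from the messages $\eta^{(k)}_{b'\to v}$. Let $u_{b\to v}$ be $\eta^{(R+1)}_{b\to v}$, rescaled to have maximum one. Its values lie in $[\kappa,1]$, so
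$$
\widetilde w_b(\underline\sigma_{\partial b})=\prod_{v\in\partial b}u_{b\to v}(\sigma_v)\in[\kappa^\Delta,1].
$$
For $F'\subseteq F$, let $\mu^{F'}$ be the model with weights $w_b$ for $b\in F'$ and $\widetilde w_b$ for $b\notin F'$.

**Lemma 3.** *Let $i$ be $R$-tree-like. For every $F'$ and every configuration $\underline\tau$ outside $B(i,R)$, the law $\mu^{F'}(\sigma_i\in\cdot\mid\underline\tau)$ is a convex combination of the laws $\mu(\sigma_i\in\cdot\mid\underline\tau')$, where $\underline\tau'$ ranges over configurations outside $B(i,R)$.*

*Proof.* Root the tree at $i$. The conditional law under $\mu$ is computed by BP, with point masses as inputs at depth $R+1$. Under $\mu^{F'}$ the computation is the same, except that a factor $b\notin F'$ sends $u_{b\to v}$ to the variable $v$ above it, whatever it receives.

Suppose $v$ has depth $d\le R$. Up to normalization, $u_{b\to v}$ is the output of the original recursion when the variables at depth $R+1$ below $b$ send their messages $\eta^{(d)}$. Apply this to every removed factor that has no removed factor above it. The law of $\sigma_i$ becomes the output of the original recursion, with certain probability vectors as inputs at depth $R+1$.

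Before normalization, this output is multilinear in the inputs. Expanding each input in point masses proves the lemma. ∎

For a factor $a$, let $U_a=\bigcup_{i\in\partial a}B(i,R)$. If $a\notin F'$, then for any two configurations $\underline\tau,\underline\tau'$ outside $U_a$,
$$
\big\|\mu^{F'}(\underline\sigma_{\partial a}\in\cdot\mid\underline\tau)-\mu^{F'}(\underline\sigma_{\partial a}\in\cdot\mid\underline\tau')\big\|_{\rm TV}\le\sum_{i\in\partial a}e_i.\tag{8}
$$
Indeed, this is trivial unless every $i\in\partial a$ is $(R+1)$-tree-like. In that case the spins of $\partial a$ are conditionally independent, since $a$ has been removed from a tree. By Lemma 3 the marginal of each $\sigma_i$ stays in a convex set of diameter $I_i(R)$, and (8) follows.

### B. Restoring the factors

By greedy coloring, partition $F$ into classes $F_1,\dots,F_P$, with $P\le C$, so that $d(U_a,U_b)\ge2$ for distinct $a,b$ in the same class. Put $\mu^p=\mu^{F_1\cup\dots\cup F_p}$. Then $\mu^0$ is a product measure and $\mu^P=\mu$.

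Fix $p$ and let $U=\bigcup_{a\in F_p}U_a$. Given the configuration $\underline\tau$ outside $U$, the blocks $U_a$ are independent under both $\mu^{p-1}$ and $\mu^p$. The marginals outside $U$ therefore satisfy
$$
\frac{\mu^p(\underline\tau)}{\mu^{p-1}(\underline\tau)}\propto\prod_{a\in F_p}\mathbb E_{\mu^{p-1}}\Big[\frac{w_a}{\widetilde w_a}\,\Big|\,\underline\tau\Big].
$$
We have $w_a/\widetilde w_a\in[\kappa,\kappa^{-\Delta}]$. By (8), the logarithm of the term indexed by $a$ varies by at most $\kappa^{-\Delta-1}\sum_{i\in\partial a}e_i$. Both marginals are normalized, so
$$
e^{-E_p}\le\frac{\mu^p(\underline\tau)}{\mu^{p-1}(\underline\tau)}\le e^{E_p},\qquad E_p=\kappa^{-\Delta-1}\sum_{a\in F_p}\sum_{i\in\partial a}e_i.\tag{9}
$$

Let $\underline\sigma^{i,x}$ be $\underline\sigma$ with spin $i$ set to $x$, and define
$$
\mathcal E_p(f)=\sum_{i\in V}\sum_{x\in\mathcal X}\mathbb E_{\mu^p}\big[(f(\underline\sigma^{i,x})-f(\underline\sigma))^2\big].
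$$
Let $\Gamma_p$ be the least constant such that $\operatorname{Var}_{\mu^p}f\le\Gamma_p\,\mathcal E_p(f)$ for all $f$. The Efron–Stein inequality gives $\Gamma_0\le1$.

Given $f$, put $g=\mathbb E_{\mu^p}[f\mid\underline\sigma_{V\setminus U}]$. Each block has bounded size, and its conditional probabilities are bounded below. It therefore satisfies a Poincaré inequality with a bounded constant. Tensorizing over the blocks gives
$$
\mathbb E_{\mu^p}(f-g)^2\le C\,\mathcal E_p(f).
$$
Changing one spin changes $\mu^p$ by a bounded factor, so $\mathcal E_p(\varphi)\le CN\,\mathbb E_{\mu^p}\varphi^2$ for every $\varphi$. Consequently
$$
\mathcal E_p(g)\le2\mathcal E_p(f)+2\mathcal E_p(f-g)\le CN\,\mathcal E_p(f).
$$
Since $g$ depends only on the spins outside $U$, two applications of (9) give
$$
\operatorname{Var}_{\mu^p}g\le e^{E_p}\operatorname{Var}_{\mu^{p-1}}g\le e^{E_p}\Gamma_{p-1}\mathcal E_{p-1}(g)\le e^{2E_p}\Gamma_{p-1}\mathcal E_p(g).
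$$
Now $\operatorname{Var}f=\mathbb E(f-g)^2+\operatorname{Var}g$, so $\Gamma_p\le C+CNe^{2E_p}\Gamma_{p-1}$. There are boundedly many rounds, and $\sum_pE_p\le\Delta\kappa^{-\Delta-1}\sum_ie_i$. Hence
$$
\Gamma_P\le N^C\exp\Big(2\Delta\kappa^{-\Delta-1}\sum_ie_i\Big).
$$

Finally, let $f$ be the indicator of $\mathcal A$. Each pair of configurations that contributes to $\mathcal E_P(f)$ has one member in $\partial_{1/N}\mathcal A$. Therefore
$$
\mu(\mathcal A)(1-\mu(\mathcal A))\le CN\,\Gamma_P\,\mu(\partial_{1/N}\mathcal A),
$$
which proves (1). The last assertion of Theorem 2 follows by letting $N\to\infty$ and then $R\to\infty$. ∎

### C. Sharpness of the exponent

Consider the model of Section IV with fixed $T\ge1/\lambda$, fixed finite $\beta\ge\beta_0$, and $n\to\infty$. Changing the coordinate $\xi$ of a mask preserves all weights. Every spin outside $L_T$ is reversed by such a move, and the move stays within distance $T+1$ of that spin. Hence $I_i(T+1)=0$ for all $i\notin L_T$.

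With $R=T+1$, property (P3) gives $\sum_ie_i\le2n$, while the conductance is at most $10e^{-n}$ by (7). The exponent in (1) is thus attained up to a constant factor that does not depend on $T$.

## VI. Graphs with short cycles

To prove Theorem 3 we use the existence of good quantum LDPC codes [12,13], in the following form. There are constants $c_0>0$ and $\Delta$ such that, for infinitely many $N$, there exist matrices $H,G$ over $\mathbb F_2$ with $N$ columns and these properties:

- all rows and columns have weight at most $\Delta$, and $HG^{\mathsf T}=0$;
- $\dim\ker H-\operatorname{rank}G\ge c_0N$;
- every vector of $\ker H\setminus\operatorname{row}G$ and of $\ker G\setminus\operatorname{row}H$ has weight at least $c_0N$.

Here $\operatorname{row}$ denotes the row space. Assume $c_0N>\Delta$, and let $\mu$ be uniform on the solutions of $Hx=0$. Each equation is a conjunction of at most $2^{\Delta-1}$ clauses on the same variables. Writing it in this way changes neither $\mu$ nor the distances.

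Split the support of a row of $G$ into connected components, two variables being adjacent if they share an equation of $H$. No equation meets two components, so each component lies in $\ker H$. Its weight is less than $c_0N$, so it lies in $\operatorname{row}G$. Thus $\operatorname{row}G$ has a basis of *local* vectors, of weight at most $\Delta$ and diameter less than $\Delta$.

*Proof of (a).* Let $r\ge r_0=\max(\Delta,\lfloor1/c_0\rfloor+1)$ and $d(A,B)\ge r$. The Fourier coefficient $\mathbb E_\mu(-1)^{z\cdot x}$ equals one if $z\in\operatorname{row}H$, and zero otherwise. To prove that $x_A$ and $x_B$ are independent, it suffices to show the following: if $z_A,z_B$ are supported on $A,B$ and $z_A+z_B\in\operatorname{row}H$, then $z_A\in\operatorname{row}H$.

Write $z_A+z_B=\sum_{a\in S}H_a$ as a sum of rows. This vector is orthogonal to every local basis vector, and none of those meets both $A$ and $B$. Hence $z_A\in\ker G$.

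Choose $j\in\{1,\dots,r\}$ so that the shell $\{v:d(v,A)=j\}$ has at most $N/r<c_0N$ elements. Let $S'$ consist of the equations in $S$ that contain a variable at distance less than $j$ from $A$. Put
$$
y=z_A+\sum_{a\in S'}H_a\in\ker G .
$$
If $d(v,A)<j$, every equation of $S$ containing $v$ belongs to $S'$, so $y_v=(z_B)_v=0$. If $d(v,A)>j$, no equation of $S'$ contains $v$, and again $y_v=0$.

The vector $y$ is therefore supported on the shell, and has weight less than $c_0N$. It must lie in $\operatorname{row}H$, and so must $z_A$.

*Proof of (b).* The clusters are the cosets of $\operatorname{row}G$ in $\ker H$. The properties listed above give their number and their separation. A uniform element of a coset is obtained by adding each local basis vector to a fixed solution, independently with probability $1/2$. Sets at distance at least $\Delta$ depend on disjoint families of these choices, so the coset is pure by correlation decay. By Lemma 1 it is also pure by conductance. ∎

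## VII. Conclusion

We can now say what a trivial solution of the cavity equations does and does not tell us about clusters.

1. It does not exclude them, even on locally tree-like graphs of bounded degree, and even if the solution is trivial for every Parisi parameter on all but $o(N)$ edges.
2. For bounded interactions on such graphs, vanishing average influence of the worst boundary condition implies barriers of height $o(N)$. No smaller order holds in general, even when the influence decays exponentially.
3. For general formulae of bounded degree, neither definition of purity in [1] implies the other.

Our examples are built for the purpose, and they do not contradict the predictions of [1] for random $k$-SAT. They show that a proof of those predictions must use more than local tree structure and average correlation decay. We have left three questions unanswered.

- $(a)$ Theorem 2 assumes decay under worst-case boundary conditions. Does it remain true under typical ones, which are those that define the dynamical threshold?
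- $(b)$ The decay in Theorem 1 is not uniform over the variables, and the number of layers diverges. Which homogeneity assumptions restore the implication on locally tree-like graphs?
- $(c)$ The clusters of Theorem 3 have positive complexity and those of Theorem 1 do not. Is positive complexity possible with hard constraints, a locally tree-like graph, and decaying point-to-set correlations?

## Appendix: Proof of Lemma 2

Fix $T$ and let $n\to\infty$. The probability of having no multiple edge stays bounded away from zero. Indeed, $j$ independent uniform permutations disagree pairwise at every point with probability tending to $e^{-j(j-1)/2}$ [18]. A bipartite configuration model with fixed degrees is simple with probability tending to a positive limit [19]. It therefore suffices to prove that each of (P1)–(P3) holds with probability tending to one.

*(P1).* This is the standard expansion estimate [20]. Expose the $5s$ edges of a set of $s\le n/20$ variables. Each lands on an already reached check with conditional probability at most $50s/(5n-5s)\le20s/n$. The probability that some set of size $s$ has fewer than $15s/4$ neighboring checks is therefore at most
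$$
\binom ns2^{5s}\Big(\frac{20s}n\Big)^{5s/4}\le\Big[C_1\Big(\frac sn\Big)^{1/4}\Big]^s
$$
for an absolute constant $C_1$. Choose $c\le1/20$ with $C_1c^{1/4}\le1/2$. The sum over $1\le s\le cn$ then tends to zero by dominated convergence. A set with at least $15s/4$ neighboring checks meets at least $2(15s/4)-5s\ge s$ of them exactly once.

*(P2).* Fix $t$ and $z$, and put $\ell=|L_{t+1}|$. Let $X$ be the sum over $v\in L_t$ in (P2). The permutations are independent, so
$$
\mathbb EX=K\ell\,\langle z\rangle_{L_{t+1}}^3\langle z\rangle_{M_{t+1}}^2 .
$$
Expose their $5K\ell$ values one at a time. A transposition in one permutation changes $X$ by at most $4$, so the increments of the Doob martingale are bounded by $4$. Azuma's inequality gives
$$
\mathbb P\big(|X-\mathbb EX|>\lambda K\ell\big)\le2e^{-\lambda^2K\ell/160}\le2e^{-2\ell}.
$$
A union bound over the $4^\ell$ choices of $z$ and the $T$ layers proves (P2).

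*(P3).* Exploring the neighborhood of a given variable up to a fixed radius reveals a bounded number of random edges. Each comes from a uniform matching of size at least $n$, and lands on an already visited node with probability $O(1/n)$. The expected number of variables that are not $(T+2)$-tree-like is thus $O(N/n)=O(1)$, with constants depending on $K$ and $T$. Markov's inequality completes the proof. ∎
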